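# The cost of universal sampling for multiscale stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many units of a finite population must be observed, at positions chosen without knowledge of the covariance, to predict the population sum as well as the best sample of size $n$. The units are the $N$ leaves of a regular covariance tree, and the coefficients of the linear predictor may depend on the true covariance. Ribeiro, Riedi and Baraniuk showed that $n$ leaves suffice under positive correlation progression. We determine how far this result extends. For a binary tree of depth $D$ with unrestricted correlations and $n<N$, the answer is exactly $\sum_{i\le \log_2 n}\binom Di$. This is at least half of the population once $n\ge\sqrt N$. We then confine the local Hurst exponents to a fixed interval $[H_-,H_+]$ with $H_-<1/2<H_+$, and let $N^\alpha\le n\le N^{1-\alpha}$ for a fixed $\alpha>0$. The oversampling factor is of order $D$ if $H_+<1$. It is $D^{2-1/(2-2H_-)+o(1)}$ if $H_+=1$. If $H_+>1$ and at least one endpoint is finite, it is $\exp\{(1+o(1))(\ln D)^2/\ln\rho\}$, where $\rho$ is a cross-ratio of $H_-,1/2,1,H_+$. The lower bounds hold for randomized non-adaptive designs, even if any constant-factor loss in mean-squared error is allowed. The upper bounds come from non-random samples with no loss.

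## 1. Introduction

This paper studies sampling designs that serve a whole class of multiscale populations at once. Such designs are needed when sites are fixed before the covariance has been estimated, or when several variables with different covariances are measured at the same sites.

### 1.1. Universal spatial sampling

Let $V$ be the sum of $N$ zero-mean random variables, one for each unit of a population. For a set $L$ of units, let $\mathcal E(V|L)$ be the smallest mean-squared error of a linear predictor of $V$ from $L$. Put
$$\mathcal E^*(n):=\min_{|L|=n}\mathcal E(V|L),\qquad 1\le n<N.$$

Given a class $\mathcal C$ of covariances and a finite $K\ge1$, we call a possibly random set $L$, drawn independently of the population values, *$K$-universal for size $n$* if
$$\mathbb E\,\mathcal E(V|L)\le K\,\mathcal E^*(n)\quad\text{for every covariance in }\mathcal C. \tag{1.1}$$
The expectation is over the choice of $L$. We want to find
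$$M_K(n):=\inf\{\mathbb E|L| : L\text{ is $K$-universal for size }n\}, \tag{1.2}$$
and we call $M_K(n)/n$ the *oversampling factor*.

Only the positions in (1.1) are chosen in ignorance of the covariance. Our lower bounds therefore also apply to linear predictors whose coefficients are fixed without this knowledge.

### 1.2. Multiscale models with unknown scaling

We use the covariance trees of Ribeiro, Riedi and Baraniuk [8]. The units are the leaves of a tree, each interior node is the sum of its children, and the covariance of two leaves depends only on the scale of their last common ancestor.

Theorem 4.1 of [8] says that the uniform sample is optimal for every symmetric tree with *positive correlation progression*, meaning that covariances are positive and grow as leaves get closer. For that class, ignorance of the covariance costs nothing. Theorem 4.2 of [8] shows that the uniform sample can be the worst one when the progression is reversed.

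These results leave open what to do when the progression is unknown, and may be positive at some scales and negative at others. We describe such trees by one *local Hurst exponent* per scale. The progression is positive where the exponent exceeds $1/2$ and negative where it is below $1/2$. The tree models of fractional Gaussian noise in [8] have a constant exponent in $(0,1)$.

### 1.3. Summary of results and paper organization

Let the tree have depth $D$, and let each interior node have $\sigma$ children. For unrestricted correlations we prove that
$$M_K(n)=\sum_{i\le\log_\sigma n}\binom Di(\sigma-1)^i$$
for every $K\ge1$, provided that $\sigma=2$ or that $n$ is a power of $\sigma$. The lower bound needs neither proviso. Thus neither randomization nor a large tolerance $K$ saves a single leaf.

Next let the local exponents range over a fixed interval $[H_-,H_+]$ with $H_-<1/2<H_+$, and let $N^\alpha\le n\le N^{1-\alpha}$. For fixed $\sigma$, $K$ and $\alpha>0$ we find three regimes as $D\to\infty$.

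| Range of exponents | Oversampling factor |
|---|---|
| $H_+<1$ | of order $D$ |
| $H_+=1$ | $D^{\,2-1/(2-2H_-)+o(1)}$ |
| $H_+>1$, at least one endpoint finite | $\exp\{(1+o(1))(\ln D)^2/\ln\rho\}$ |

Here
$$\rho:=\frac{(H_+-\frac12)(1-H_-)}{(H_+-1)(\frac12-H_-)}, \tag{1.3}$$
read as a limit if an endpoint is infinite. In particular, exponents in $[0,1]$ require $n(\ln n)^{3/2+o(1)}$ leaves. For exponents in $[0,1+\varepsilon]$, no fixed power of $\ln n$ is a sufficient oversampling factor.

Section 2 expresses the error through the spectrum of the tree. Section 3 treats unrestricted correlations, and Section 4 treats restricted exponents. Section 5 gives numerical values, Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Multiscale stochastic processes

This section reduces the prediction error to a quadratic minimization and introduces the samples from which our designs are built.

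### 2.1. Terminology and notation

Fix $\sigma\ge2$ and $D\ge2$, and put $N=\sigma^D$. A leaf is a word $x=x_0\cdots x_{D-1}$ over $\{0,\dots,\sigma-1\}$. Its ancestor at scale $m$ is its prefix of length $m$. We write $L_\gamma$ for the part of a sample $L$ that descends from the node $\gamma$. Intervals of scales consist of integers, and $\log$ is to base $\sigma$.

For functions on the leaves put $\langle f,g\rangle=N^{-1}\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. Let $A_mf(x)$ be the average of $f$ over the leaves that share the first $m$ digits of $x$. The operators $A_0$ and $P_m:=A_{m+1}-A_m$, for $0\le m<D$, are mutually orthogonal projections that sum to the identity.

If $f\ge0$, then $A_{m+k}f\le\sigma^kA_mf$ pointwise. Hence
$$\langle A_{m+k}f,A_{m+k}g\rangle\le\sigma^k\langle A_mf,A_mg\rangle\qquad\text{for }f,g\ge0. \tag{2.1}$$
If a nonzero function $F$ vanishes outside $L$ and has mean $\bar F$, the Cauchy–Schwarz inequality gives
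$$|L|\ge N\bar F^2/\|F\|^2. \tag{2.2}$$

### 2.2. Covariance trees and their spectra

**Definition 2.1.** In a *covariance tree*, two leaves whose longest common prefix has length $k$ have covariance $c_k$. Throughout, the covariance matrix $Q$ of the leaves is positive definite and the root $V$ is their sum.

We have
$$Q=Nc_0A_0+\sum_{k=1}^D\sigma^{D-k}(c_k-c_{k-1})A_k=\lambda_\emptyset A_0+\sum_{m=0}^{D-1}\lambda_mP_m,$$
where
$$\lambda_m=\sum_{k>m}\sigma^{D-k}(c_k-c_{k-1}),\qquad\lambda_\emptyset=Nc_0+\lambda_0.$$
These relations are invertible, so any positive numbers $\lambda_\emptyset,\lambda_0,\dots,\lambda_{D-1}$ define a covariance tree. We call $\lambda=(\lambda_0,\dots,\lambda_{D-1})$ its *spectrum*.

**Definition 2.2.** The *local Hurst exponents* $H_1,\dots,H_{D-1}$ are given by $\lambda_m/\lambda_{m-1}=\sigma^{1-2H_m}$. The class $\mathcal C[H_-,H_+]$ consists of all covariance trees with $H_-\le H_m\le H_+$ for every $m$. The endpoints may be infinite, and $\lambda_\emptyset$ is unrestricted.

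Note that $H_m>1/2$ exactly when $c_m>c_{m-1}$. To explain the name, take a node at scale $m$ and subtract $1/\sigma$ of its value from one of its children. This innovation has variance $(\sigma-1)\sigma^{D-m-2}\lambda_m$. The innovation variance is therefore multiplied by $\sigma^{-2H_m}$ from scale $m-1$ to scale $m$, as in the mid-point displacement model of fractional Brownian motion.

Define
$$J(f):=\sum_{m=0}^{D-1}\lambda_m\|P_mf\|^2,\qquad R(L):=\min\{J(f): f\text{ has mean }1\text{ and vanishes outside }L\}.$$
Set $R(\emptyset)=\infty$ and $R^*(n):=\min_{|L|=n}R(L)$. Enlarging $L$ cannot increase $R(L)$.

**Lemma 2.1.** *(a) For every sample $L$,*
$$\mathcal E(V|L)=N\left(\frac1{\lambda_\emptyset}+\frac1{R(L)}\right)^{-1}. \tag{2.3}$$

*(b) For a node $\gamma$ at scale $m$, let $R_\gamma$ be the value of $R$ for $L_\gamma$ in the subtree of $\gamma$, with spectrum $(\lambda_m,\dots,\lambda_{D-1})$. A leaf has value $0$ if it is sampled and $\infty$ otherwise. For $m<D$,*
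$$\frac1{\lambda_m+R_\gamma}=\frac1\sigma\sum_{k=0}^{\sigma-1}\frac1{\lambda_m+R_{\gamma k}}. \tag{2.4}$$

*(c) If $L\neq\emptyset$, the minimum defining $R(L)$ is attained by some $f\ge0$.*

Letting $\lambda_\emptyset\to\infty$ in (1.1) and using monotone convergence, we see that a $K$-universal sample satisfies
$$\mathbb E\,R(L)\le KR^*(n)\quad\text{for every spectrum in the class.} \tag{2.5}$$
Conversely, (2.3) shows that a non-random sample satisfying (2.5) is $K$-universal. For non-random samples and $K=1$, the value of $\lambda_\emptyset$ is irrelevant.

### 2.3. Cantor samples

**Definition 2.3.** For a set of scales $U\subseteq[0,D)$, the *Cantor sample* $C_U$ is the set of leaves with $x_m=0$ for all $m\in U$. We put
$$q_m(U):=|U\cap[0,m)|,\qquad\Phi(U):=\sum_{m\in U}\sigma^{q_m(U)}\lambda_m.$$

The sample $C_U$ has $\sigma^{D-|U|}$ leaves. It is uniform if $U$ is a final interval of scales, and clustered if $U$ is an initial interval. The function $f=\sigma^{|U|}\mathbf 1_{C_U}$ has mean $1$ and $\|A_mf\|^2=\sigma^{q_m(U)}$. Therefore
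$$R(C_U)\le(\sigma-1)\Phi(U). \tag{2.6}$$

**Lemma 2.2.** *Let $\sigma^p\le n<\sigma^{p+1}\le N$ and $q=D-p$. Then*
$$R^*(n)\ge\Big(\frac{\sigma^{p+1}}n-1\Big)\min_{|U|=q}\Phi(U).$$
*In particular, $R^*(\sigma^p)=(\sigma-1)\min_{|U|=q}\Phi(U)$.*

We use this lemma to evaluate the benchmark in (2.5). It also disposes of the one-sided classes. If $H_-\ge1/2$, the spectrum is non-increasing and a final interval minimizes $\Phi$, in agreement with [8, Theorem 4.1]. If $H_+\le1/2$, an initial interval does so, as predicted by [8, Conjecture 4.1]. In both cases $M_1(\sigma^p)\le\sigma^p$.

## 3. Universal samples for arbitrary covariance trees

In this section the class is $\mathcal C[-\infty,\infty]$. We first identify a combinatorial property that every universal sample must have, and then count the leaves it requires.

### 3.1. Branching sets

**Definition 3.1.** A sample $L$ *branches on* $S\subseteq[0,D)$ if it has a nonempty subset $L'$ with the following property: whenever $\gamma$ is at a scale in $S$ and $L'_\gamma\ne\emptyset$, we have $L'_{\gamma k}\ne\emptyset$ for every $k$.

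**Lemma 3.1.** *Let $\lambda_m=1$ for $m\in S$, the other $\lambda_m$ being arbitrary positive numbers. If $L$ does not branch on $S$, then $R(L)\ge\sigma^{-|S|}$.*

**Lemma 3.2.** *Every sample $L$ satisfies*
$$\sum_{S:\ L\text{ branches on }S}(\sigma-1)^{|S|}\le|L|.$$

### 3.2. Hamming balls are smallest universal samples

Let $B_p$ be the set of leaves with at most $p$ nonzero digits.

**Theorem 3.1.** *Let $1\le n<N$ and $p=\lfloor\log n\rfloor$. For the class of all covariance trees and every $K\ge1$,*
$$M_K(n)\ge|B_p|=\sum_{i=0}^p\binom Di(\sigma-1)^i.$$
*The sample $B_p$ is $K$-universal, so that equality holds, in each of the following cases: $\sigma=2$; $n=\sigma^p$; or $K\ge(\sigma-1)/(\sigma^{p+1}/n-1)$.*

*Proof.* Let $L$ be $K$-universal, and fix $S$ with $|S|\le p$. Take $\lambda_m=1$ on $S$ and $\lambda_m=\varepsilon$ on the complement $U$ of $S$. Since $|C_U|\le n$, inequality (2.6) gives $R^*(n)\le\varepsilon N\sigma^{-|S|}$. By Lemma 3.1 and (2.5), the probability that $L$ does not branch on $S$ is at most $K\varepsilon N$. As $\varepsilon$ is arbitrary, this probability is zero. So $L$ almost surely branches on every $S$ with $|S|\le p$, and Lemma 3.2 gives the lower bound.

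The set $B_p$ contains $C_U$ whenever $|U|=D-p$. The last two cases of the upper bound thus follow from (2.6) and Lemma 2.2.

Finally let $\sigma=2$, and let $L$ be any sample of size $n$. Relabel the children of each node so that child $0$ has at least as many sampled descendants as child $1$. This preserves all covariances. Along the path to a sampled leaf, each digit $1$ at least halves the number of sampled descendants. The relabelled sample therefore lies in $B_p$, and $R(B_p)\le R(L)$. □

**Corollary 3.1.** *For unrestricted binary covariance trees and $\sqrt N\le n<N$, we have $M_K(n)\ge N/2$ for every $K\ge1$.*

## 4. Trees with restricted local Hurst exponents

The spectra used in Section 3 jump by arbitrarily large factors between adjacent scales. We now limit these jumps.

### 4.1. Problem formulation

Fix $-\infty\le H_-<1/2<H_+\le\infty$, and put $s_+=2H_+-1$ and $s_-=1-2H_-$. The spectra of $\mathcal C[H_-,H_+]$ are those that satisfy
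$$-s_+\le\log\lambda_m-\log\lambda_{m-1}\le s_-,\qquad 1\le m<D. \tag{4.1}$$
When $H_+>1$, put $\theta_+=1/(s_+-1)$ and $\theta_-=1/s_-$, with $1/\infty=0$. Then (1.3) reads
$$\rho=(1+\theta_+)(1+\theta_-).$$

**Theorem 4.1.** *Fix $\sigma\ge2$, $K\ge1$, $0<\alpha<1/2$ and $H_-<1/2<H_+$. Let $D\to\infty$ with $N^\alpha\le n\le N^{1-\alpha}$. Write $\omega=M_K(n)/n$ for the class $\mathcal C[H_-,H_+]$.*

*(a) If $H_+<1$, then $D\lesssim\omega\lesssim D$.*

*(b) If $H_+=1$ and $H_-$ is finite, then*
$$\frac{D^\nu}{\ln D}\lesssim\omega\lesssim D^\nu,\qquad\nu=2-\frac1{2-2H_-}.$$
*If $H_+=1$ and $H_-=-\infty$, then $\omega=D^{2+o(1)}$.*

*(c) If $H_+>1$ and at least one of $H_-,H_+$ is finite, then*
$$\ln\omega=(1+o(1))\frac{(\ln D)^2}{\ln\rho}.$$

*All the upper bounds are attained by non-random $1$-universal samples.*

Here $\lesssim$ denotes an inequality that holds for large $D$, up to a factor depending only on the fixed parameters.

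Since $M_K(n)$ is non-decreasing in $n$, it suffices to prove the theorem for powers of $\sigma$, with a slightly smaller $\alpha$. From now on we write
$$n=\sigma^p,\qquad q=D-p.$$
In asymptotic statements, both $p$ and $q$ are at least a fixed positive multiple of $D$.

### 4.2. Universal solutions

By (2.6) and Lemma 2.2, a sample is $1$-universal if, for each spectrum in the class, it contains some $C_{U'}$ with
$$\Phi(U')\le\Phi^*:=\min_{|U|=q}\Phi(U). \tag{4.2}$$

When $H_+\le1$ we can take $U'$ to be an interval. The sample $C_{U'}$ is then a train of equally spaced clusters. Let $T_j$ be the union of the $C_U$ over all intervals $U$ of length $j\ge1$. Then $|T_j|\le(D-j+1)\sigma^{D-j}$.

**Lemma 4.1.** *(a) Let $H_+<1$, and let $r<q$ be an integer with $\sigma^r(1-\sigma^{s_+-1})\ge1$. Then $T_{q-r}$ is $1$-universal. It has at most $(p+r+1)\sigma^rn$ leaves.*

*(b) Let $H_+=1$, $r=\lceil\log(3D)\rceil<q$ and $k=\lfloor(\log D)/(1+s_-)\rfloor$. Then $T_{q-r+k}\cup C_{[p+r,D)}$ is $1$-universal. It has at most $(D\sigma^{-k}+1)\sigma^rn$ leaves.*

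When $H_+>1$ we use intervals with holes. Fix $1<\rho_0<\rho$, and put
$$t_0=\lceil(\ln D)^{3/2}\rceil,\qquad I_0=\lfloor\ln D/\ln\rho_0\rfloor,\qquad\delta_i=\lceil\rho_0^i\rceil.$$
Let $\mathcal U$ be the family of all sets of scales produced by the following steps.

**Step (i):** Start with $[0,z]$ for some $z<D$.

**Step (ii):** For each $i=1,\dots,I_0$, remove one half-open interval, possibly empty, whose endpoints are multiples of $\delta_i$ in $[0,D+\delta_i)$.

**Step (iii):** If at least $q-t_0$ scales remain, keep the largest $q-t_0$ of them. Otherwise produce nothing.

**Lemma 4.2.** *In case (c) of Theorem 4.1 and for large $D$, the sample $\bigcup_{U'\in\mathcal U}C_{U'}$ is $1$-universal. It has at most $n\exp\{(1+o(1))(\ln D)^2/\ln\rho_0\}$ leaves.*

The cross-ratio arises as follows. Scan an optimal $U$ from fine to coarse scales, starting with a small surplus of $t$ scales bought by oversampling. At a gap of $U$, the surplus allows us to fill in about $\theta_+t$ scales from one side and then about $\theta_-(1+\theta_+)t$ from the other. Each filled scale adds to the surplus, so every gap that stays open multiplies it by about $\rho$. Hence at most about $\ln D/\ln\rho$ gaps stay open, and the endpoints of the $i$th need only be known to within $\rho^i$.

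### 4.3. Lower bounds

A competing design may be random, and it need not be a union of Cantor samples. The next lemma removes the randomness.

**Lemma 4.3.** *Let $L$ be $K$-universal, and take any finite family of spectra in the class. There is a non-random sample $L_0$ with $|L_0|\le4\mathbb E|L|$ such that $R(L_0)\le2KR^*(n)$ for at least a quarter of the family.*

*Proof.* Fix a spectrum. By (2.5) and Markov's inequality, the events $R(L)\le2KR^*(n)$ and $|L|\le4\mathbb E|L|$ occur together with probability at least $1/4$. Now average over the family. □

By Lemma 2.1(c), $L_0$ supports a non-negative function $f$ with mean $1$ and small $J(f)$ for each spectrum that it serves. In cases (a) and (b) we show that the sum of these functions has small norm, and we apply (2.2). In case (c) we show that different functions place most of their mass on disjoint sets. The details are in the Appendix.

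## 5. Numerical results

We evaluate the bounds for a binary tree of depth $20$, which has $1{,}048{,}576$ leaves. The middle column comes from Lemma 4.1(a) with $r=2$. The last column comes from Theorem 3.1.

| $n$ | Sufficient if all $H_m\le3/4$ | Necessary and sufficient for all trees |
|---:|---:|---:|
| 4 | 80 | 211 |
| 16 | 448 | 6,196 |
| 64 | 2,304 | 60,460 |
| 256 | 11,264 | 263,950 |
| 1,024 | 53,248 | 616,666 |

Under positive correlation progression, $n$ leaves suffice in every row [8]. With no restriction, matching an optimal sample of about $0.1\%$ of the population takes about $59\%$ of it.

## 6. Related work

The closest work is that of Ribeiro, Riedi and Baraniuk [8], from which we take the model and the error criterion. Recursion (2.4) is an analogue of the identity (3.10) used there for independent innovations trees. An earlier result in which one design is optimal for a whole class is Hájek's theorem on systematic sampling under convex correlation [5]. For integrals of processes satisfying Sacks–Ylvisaker conditions of a given order, Ritter [9] showed that quantile designs are asymptotically optimal.

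Rabhi and Wiens [7] compute minimax designs over neighbourhoods of a stationary model. Their criterion is the largest error in the class, whereas (1.1) compares with the optimum for each covariance separately.

Avron et al. [2] show that one random sampling distribution reconstructs signals with any Fourier prior, using a number of samples within logarithmic factors of the statistical dimension. They too fix the sampling rule without the spectrum and let the estimator use it. Theorems 3.1 and 4.1 show that, for the sum of a covariance tree with exponents on both sides of $1/2$, polylogarithmic oversampling is possible exactly when $H_+\le1$.

The combinatorial tools of Section 3 have clear precedents. For $\sigma=2$, Lemma 3.2 is essentially the count of order-shattered sets by Anstee, Rónyai and Sali [1]. The same induction counts level signatures of subtrees in Pach, Solymosi and Tardos [6]. The relabelling in Theorem 3.1 is the usual heavy-child argument; see Sleator and Tarjan [10]. Czerwiński et al. [4] prove binomial lower bounds for trees into which all small trees of a given height embed. The unions $T_j$ resemble sparse grids [3]. We know of no earlier determination of $M_K(n)$ for these classes, or of the rates in Theorem 4.1.

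## 7. Conclusions

One sample of size $n$ is optimal for all regular covariance trees with positive correlation progression. We have shown that this fails, even up to constant factors in both size and error, once the local Hurst exponents may vary in any interval around $1/2$ and $N^\alpha\le n\le N^{1-\alpha}$. A logarithmic oversampling factor suffices while $H_+<1$. The cost exceeds every power of the logarithm when $H_+>1$. With no restriction, the cost is given by the volume of a Hamming ball.

Some questions remain open. The bounds in Theorem 4.1(b) differ by a factor $\ln D$ for finite $H_-$. For $\sigma\ge3$, we have not found $M_1(n)$ in the unrestricted class when $n$ is not a power of $\sigma$. Our lower bounds do not cover designs that choose each leaf after seeing earlier values, and our upper bounds do not include the cost of estimating the predictor's coefficients.

## Appendix

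*Proof of Lemma 2.1.* (a) A predictor whose coefficient function $g$ has mean $t$ has error $N\{\lambda_\emptyset(t-1)^2+J(g)\}$. For nonempty $L$, the least value of $J(g)$ among such functions supported on $L$ is $t^2R(L)$. Minimizing over $t$ gives (2.3). The case $L=\emptyset$ is immediate.

(b) and (c) We use induction from the leaves. If $L_\gamma=\emptyset$, both sides of (2.4) vanish. Otherwise let $f$ have mean $1$ on the subtree of $\gamma$ and mean $t_k$ on that of $\gamma k$, where $t_k=0$ if $L_{\gamma k}=\emptyset$. Scale $m$ contributes $\lambda_m(\sigma^{-1}\sum_kt_k^2-1)$ to $J(f)$. Optimizing within each child gives
$$\lambda_m+R_\gamma=\min_{\sum_kt_k=\sigma}\ \frac1\sigma\sum_{k:\,L_{\gamma k}\ne\emptyset}t_k^2(\lambda_m+R_{\gamma k}).$$
The minimizing $t_k$ are proportional to $1/(\lambda_m+R_{\gamma k})$. This proves (2.4). These $t_k$ are non-negative, which proves (c). □

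*Proof of Lemma 2.2.* Let $|L|=n$, let $f\ge0$ attain $R(L)$, and put $e_m=\|A_mf\|^2$. Write $\beta=\sigma^{p+1}/n$, so that $1<\beta\le\sigma$. By (2.1) and (2.2),
$$e_0=1,\qquad e_m\le e_{m+1}\le\sigma e_m,\qquad e_D\ge\beta\sigma^{q-1}.$$
For real $t$ with $1\le t<e_D$, let $m(t)$ be the scale with $e_{m(t)}\le t<e_{m(t)+1}$. Then $m(\sigma t)>m(t)$ whenever both are defined. So for $1\le t<\beta$, the set $U_t=\{m(\sigma^it):0\le i<q\}$ has $q$ elements. Since $\|P_mf\|^2=e_{m+1}-e_m$,
$$J(f)=\int_1^{e_D}\lambda_{m(t)}\,dt\ge\sum_{i=0}^{q-1}\int_{\sigma^i}^{\beta\sigma^i}\lambda_{m(t)}\,dt=\int_1^\beta\Phi(U_t)\,dt.$$
This proves the inequality. Equality for $n=\sigma^p$ follows from (2.6). □

For the next two proofs, observe that branching is recursive. At a scale in $S$, a subtree branches on the remaining scales of $S$ if and only if all its child subtrees do. At a scale outside $S$, it branches if and only if some child subtree does. A leaf branches if and only if it is sampled.

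*Proof of Lemma 3.1.* Put $z_\gamma=R_\gamma/(1+R_\gamma)$, with $z_\gamma=1$ if $L_\gamma=\emptyset$. We show by induction from the leaves that a non-branching subtree at scale $m$ has $z_\gamma\ge\sigma^{-|S\cap[m,D)|}$. This holds for leaves.

If $m\in S$, then (2.4) says that $z_\gamma$ is the average of the $z_{\gamma k}$, and at least one child does not branch. If $m\notin S$, then no child branches, and (2.4) gives $R_\gamma\ge\min_kR_{\gamma k}$. The claim follows in both cases. At the root it gives $R(L)\ge\sigma^{-|S|}$. □

*Proof of Lemma 3.2.* We use induction on the depth, the case of a single leaf being trivial. For $S\subseteq[1,D)$, let $j(S)$ be the number of children of the root whose subtrees branch on $S$. The sets $S$ and $S\cup\{0\}$ together contribute
$$(\sigma-1)^{|S|}\big(\mathbf 1\{j(S)\ge1\}+(\sigma-1)\mathbf 1\{j(S)=\sigma\}\big)\le(\sigma-1)^{|S|}j(S).$$
Sum over $S$ and apply the induction hypothesis to each child. □

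*Proof of Lemma 4.1.* Let $u$ be the largest element of a set that attains $\Phi^*$. Then $u\ge q-1$ and $\Phi^*\ge\sigma^{q-1}\lambda_u$.

(a) Take $U'=(u-q+r,u]$. By (4.1),
$$\Phi(U')\le\sigma^{q-r-1}\lambda_u\sum_{i\ge0}\sigma^{(s_+-1)i}\le\Phi^*.$$

(b) Take $U'=(u-q+r,\min\{u+k,D-1\}]$. Each scale up to $u$ contributes at most $\sigma^{q-r-1}\lambda_u$ to $\Phi(U')$. Hence
$$\Phi(U')\le\sigma^{q-r-1}\lambda_u\Big(D+\sum_{i=1}^k\sigma^{(1+s_-)i}\Big)\le3D\sigma^{-r}\Phi^*\le\Phi^*.$$
Either $U'$ has length $q-r+k$, or it contains $[p+r,D)$. In both cases the stated sample contains $C_{U'}$. □

*Proof of Lemma 4.2.* Counting the choices in Steps (i) and (ii) gives
$$|\mathcal U|\le D\prod_{i=1}^{I_0}(3D/\rho_0^i)^2=\exp\{(\ln D)^2/\ln\rho_0+O(\ln D)\}.$$
Each $C_{U'}$ has $n\sigma^{t_0}$ leaves, and $t_0=o((\ln D)^2)$. This proves the size bound.

It remains to verify (4.2). Let $U$ attain $\Phi^*$, write $q_m=q_m(U)$, and rescale the spectrum so that $\Phi^*=1$. Then
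$$\log\lambda_m\le-q_m\qquad\text{for }m\in U. \tag{A.1}$$
Choose $0<\varepsilon<1$ with $(1+(1-\varepsilon)\theta_+)(1+(1-\varepsilon)\theta_-)>\rho_0$.

**Step 1: Filling gaps.** A *gap* is a nonempty interval $[a,b)$ disjoint from $U$ with $a-1,b\in U$. We enlarge $U$ to a set $\widetilde U$ by treating the gaps in decreasing order. Put
$$t(m)=t_0+|(\widetilde U\setminus U)\cap[m,D)|,\qquad\psi_m=q_m-t(m)=q-t_0-|\widetilde U\cap[m,D)|.$$
When we reach the gap $[a,b)$, the number $t=t(b)$ is already determined. Let
$$j=\lfloor(1-\varepsilon)\theta_+t\rfloor,\qquad j'=\lfloor(1-\varepsilon)\theta_-(t+j)\rfloor.$$
Add the $j$ largest and the $j'$ smallest scales of the gap. If $b-a\le j+j'$, add the whole gap.

We claim that every added scale $m$ of this gap satisfies $\log\lambda_m+\psi_m\le-\varepsilon t$. If $m=b-k$ with $1\le k\le j$, then $\psi_m=q_b-t-k$. By (4.1) and (A.1),
$$\log\lambda_m+\psi_m\le(s_+-1)k-t\le-\varepsilon t.$$
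Otherwise $m=a-1+k<b-j$ with $1\le k\le j'$. Then $t(m)\ge t+j+1$ and $q_m=q_{a-1}+1$, so
$$\log\lambda_m+\psi_m\le s_-k-(t+j)\le-\varepsilon t.$$
If $s_+$ or $s_-$ is infinite, the corresponding case does not occur. For $m\in U$, inequality (A.1) gives $\log\lambda_m+\psi_m\le-t(m)$ directly.

**Step 2: Counting holes.** Call the nonempty unfilled part of a gap a *hole*. Number the holes $1,\dots,I$ in decreasing order of scale. If the gap $[a,b)$ leaves a hole, then $t(a)=t+j+j'\ge\rho_0t$, by the choice of $\varepsilon$ and because $t\ge t_0$ is large.

Consequently at least $t_0(\rho_0^I-1)$ scales are added in all. This forces $\rho_0^I\le D$, so $I\le I_0$. Also, if $m\in\widetilde U$ is smaller than exactly $i$ of the holes, Step 1 gives
$$\log\lambda_m+\psi_m\le-\varepsilon t_0\rho_0^{i-1}. \tag{A.2}$$

**Step 3: Rounding.** Enlarge hole $i$ to the smallest half-open interval whose endpoints are multiples of $\delta_i$. Remove the enlarged holes from $\widetilde U$, and call the result $U''$. The first $i$ enlargements remove at most $\sum_{k=1}^i2\rho_0^k\le C\rho_0^i$ elements, where $C=2\rho_0/(\rho_0-1)$. Since $t_0\ge C$,
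$$|U''|\ge q+t_0(\rho_0^I-1)-C\rho_0^I\ge q-t_0.$$
The set $U'$ of the largest $q-t_0$ elements of $U''$ therefore belongs to $\mathcal U$, with $z=\max U$.

Let $m\in U'$ be smaller than exactly $i$ holes. The other enlarged holes are intervals that miss $m$, so they contain only scales smaller than $m$. Hence
$$q_m(U')=q-t_0-|U''\cap[m,D)|\le\psi_m+C\rho_0^i.$$
By (A.2) and the choice of $t_0$,
$$\log\lambda_m+q_m(U')\le-\rho_0^i(\varepsilon t_0/\rho_0-C)\le-\log D$$
for large $D$. Summing over $m\in U'$ gives $\Phi(U')\le1$. □

*Proof of Theorem 4.1(a).* The upper bound is Lemma 4.1(a). For the lower bound put $\eta=\min\{s_-,s_+\}<1$, and consider the $p$ spectra
$$\lambda^{(v)}_m=\sigma^{\eta|m-v|},\qquad q\le v<D.$$
They satisfy (4.1). Taking $U=(v-q,v]$ in (2.6) shows that each has $R^*(n)\lesssim\sigma^q$.

Apply Lemma 4.3. For each $v$ in a set $G$ with $|G|\ge p/4$, the sample $L_0$ supports a function $f_v$ of mean $1$ with $\sum_m\lambda_m^{(v)}\|P_mf_v\|^2\lesssim\sigma^q$. Let $F=\sum_{v\in G}f_v$. By the Cauchy–Schwarz inequality,
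$$\|P_mF\|^2\le\Big(\sum_{v\in G}\frac1{\lambda_m^{(v)}}\Big)\sum_{v\in G}\lambda_m^{(v)}\|P_mf_v\|^2.$$
The first factor is bounded by a constant. Summing over $m$ gives
$$\|F\|^2\lesssim|G|^2+|G|\sigma^q\lesssim|G|\sigma^q.$$
Since $F$ has mean $|G|$, inequality (2.2) yields $|L_0|\gtrsim n|G|\gtrsim nD$. □

*Proof of Theorem 4.1(b).* The upper bound is Lemma 4.1(b). Since $M_K$ increases with the class, it suffices to prove the lower bound when $s:=s_-$ is finite. Put
$$\kappa=\frac s{1+s}=\nu-1,\qquad\eta=\min\{s,\tfrac12\},\qquad h=\lceil3\log D\rceil,\qquad W=\Big\lfloor\frac{\min\{p,q\}}3\Big\rfloor.$$
For $u\in[q,q+W)$ and $v\in[q+2W,q+3W)$, define
$$\log\lambda_m^{(u,v)}=\begin{cases}\min\{v-m,\ h+\eta|m-u|\},&m\le v,\\ s(m-v),&m>v.\end{cases}$$
These $W^2$ spectra satisfy (4.1) with $s_+=1$. The set $U=(u-q+h,u]\cup(v-h,v]$ has $q$ elements, and
$$\Phi(U)\le\sigma^{q-1}\sum_{i\ge0}\sigma^{(\eta-1)i}+h\sigma^{q-1}\lesssim h\sigma^q.$$

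Apply Lemma 4.3. For at least $W^2/4$ pairs $(u,v)$, the sample $L_0$ supports a function $f_{u,v}\ge0$ of mean $1$ with
$$\sum_m\lambda_m^{(u,v)}\|P_mf_{u,v}\|^2\le Y, \tag{A.3}$$
where $Y$ is a common bound with $\sigma^q\le Y\lesssim h\sigma^q$. Set $f_{u,v}=0$ for the other pairs. Put $F_v=\sum_uf_{u,v}$ and $F=\sum_vF_v$.

*Claim (1):* $\|A_vF_v\|^2\lesssim WY$.

Fix $v$ and omit it from the notation for the functions and spectra. Write $y_m(u)=\lambda_m^{(u)}\|P_mf_u\|^2$. Given $u$ and $u'$, let $d=|u-u'|$ and $k=\lfloor\eta d/4\rfloor$. For $m<v$ we have
$$\big(\lambda_m^{(u)}\lambda_m^{(u')}\big)^{-1/2}\le\sigma^{m-v}+\sigma^{-\eta d/2}. \tag{A.4}$$
Indeed, if both minima equal $v-m$, the first term suffices. If neither does, use $|m-u|+|m-u'|\ge d$. In the mixed case use $(v-m)+\eta|m-u|\ge\eta(v-u)\ge\eta d$, or the same inequality for $u'$.

By (2.1) and orthogonality,
$$\langle A_vf_u,A_vf_{u'}\rangle\le\sigma^k\Big(1+\sum_{m<v-k}\|P_mf_u\|\,\|P_mf_{u'}\|\Big).$$
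Since $\eta d/2\le q$, we have $\sigma^k\le Y\sigma^{-\eta d/4}$. Using (A.3) and (A.4), we obtain
$$\langle A_vf_u,A_vf_{u'}\rangle\le2Y\sigma^{-\eta d/4}+\sum_{m<v-k}\sigma^{k+m-v}\,\frac{y_m(u)+y_m(u')}2.$$
Sum this over $u$ and $u'$. The first term contributes $O(WY)$. For fixed $u$, each value of $k$ arises from a bounded number of $u'$. So for fixed $u$ and $m$, the sum of $\sigma^{k+m-v}$ over the $u'$ with $k<v-m$ is bounded. By symmetry and (A.3), the second term also contributes $O(WY)$. This proves Claim (1).

*Claim (2):* $\|P_mF\|^2\lesssim YW^{2-\kappa}$ for every $m$.

We have $\|P_{v+i}F_v\|^2\lesssim Yb_i$, where
$$b_i=\begin{cases}\min\{W\sigma^i,\ W^2\sigma^{-si}\},&i\ge0,\\ W,&-h<i<0,\\ W^2\sigma^{-h},&-D\le i\le-h.\end{cases}$$
The bounds $W\sigma^i$ and $W$ follow from Claim (1) and (2.1). The other two follow from (A.3) and the triangle inequality. The two terms in the minimum are equal when $\sigma^i=W^{1/(1+s)}$, and their common value is then $W^{2-\kappa}$. Since $\kappa<1$,
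$$\sum_i\sqrt{b_i}\lesssim W^{1-\kappa/2}+h\sqrt W+DW\sigma^{-h/2}\lesssim W^{1-\kappa/2}.$$
Claim (2) now follows from $\|P_mF\|\le\sum_v\|P_mF_v\|$.

The mean of $F$ lies between $W^2/4$ and $W^2$. By Claim (2),
$$\|F\|^2\lesssim W^4+DYW^{2-\kappa}\lesssim h\sigma^qD^{3-\kappa}.$$
Inequality (2.2) gives $|L_0|\gtrsim nD^{1+\kappa}/h$. □

*Proof of Theorem 4.1(c).* The upper bound follows from Lemma 4.2 on letting $\rho_0\uparrow\rho$. For the lower bound we may assume that $s_+$ and $s_-$ are both finite, because $M_K$ increases with the class and $\rho$ is continuous in $(\theta_+,\theta_-)$.

Put $\tau=(\ln D)^3$. We may also assume that the universal sample satisfies $4\mathbb E|L|\le n\sigma^\tau$, since otherwise the bound holds. Let
$$W=D/(\ln D)^2,\qquad\Delta_i=\lceil8\tau\rho^i\rceil,$$
and let $I$ be the largest index with $\Delta_I\le W$. Then $I=(1+o(1))\ln D/\ln\rho$.

**Step 1: A family of spectra.** Starting at scale $D-1$ and moving toward $0$, lay out consecutive intervals called run $1$, gap $1$, ..., run $I$, gap $I$, run $I+1$. For $i\le I$, the lengths of run $i$ and gap $i$ are arbitrary positive multiples of $\Delta_i$ not exceeding $W$. The length of the last run is chosen so that the union $U$ of the runs has $q$ elements. Since $IW=o(D)$, the intervals fit in $[0,D)$ and the last run is longer than $W$.

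The number of sets $U$ obtained in this way is
$$\prod_{i=1}^I\lfloor W/\Delta_i\rfloor^2\ge\prod_{i=1}^I(\rho^{I-i}/4)^2=\exp\{(1+o(1))(\ln D)^2/\ln\rho\}. \tag{A.5}$$

For such a $U$, write $q_m=q_m(U)$. On each of the $I$ gaps $[a,b)$ put
$$g_m=\min\{s_-(m-a),\ s_+(b-m)\},$$
and put $g_m=0$ at all other scales. Define $\log\lambda_m=g_m-q_m$. The increment from $m$ to $m+1$ is $-1$ if $m\in U$, and it lies between $-s_+$ and $s_-$ otherwise. Since $s_+>1$, condition (4.1) holds. Moreover $\Phi(U)=q$.

Lemma 4.3 gives a sample $L_0$ with $|L_0|\le n\sigma^\tau$. For at least a quarter of the sets $U$, it supports a function $f\ge0$ of mean $1$ with $J(f)\le Y:=2K\sigma D$. From now on we consider only these $U$.

**Step 2: Typical leaves.** Fix $U$, and let $\mu=f/N$. This is a probability distribution on $L_0$. For a leaf $x$ with $\mu(x)>0$, write $f_m=A_mf(x)$ and $\mu_m=\sigma^{-m}f_m$. Thus $\mu_m$ is the mass of the leaves that share the first $m$ digits of $x$. Let $\ell_m$ be the number of these leaves that lie in $L_0$. Note that $\ell_m$ does not depend on $U$.

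When $x$ is drawn from $\mu$,
$$\mathbb E_\mu\frac{\lambda_m(f_{m+1}-f_m)^2}{f_{m+1}}\le\lambda_m\|P_mf\|^2\le Y,\qquad\mathbb E_\mu f_m=\|A_mf\|^2\le1+Y\sigma^{q_m},$$
$$\mathbb E_\mu\frac{\ell_m}{\mu_m}\le|L_0|,\qquad\mathbb E_\mu\frac{\mu_m}{\mu(x)\ell_m}\le1.$$
The second bound uses $\lambda_k\ge\sigma^{-q_m}$ for $k<m$. The last two follow by grouping the leaves according to their ancestor at scale $m$.

Let $G_U$ be the set of leaves $x$ with $\mu(x)>0$ that satisfy the following for every $m$ for which the terms are defined:
$$\lambda_m(f_{m+1}-f_m)^2\le D^4f_{m+1}, \tag{A.6}$$
$$f_m\le D^4\sigma^{q_m}, \tag{A.7}$$
$$\ell_m\le D^2n\sigma^\tau\mu_m, \tag{A.8}$$
$$\mu_m\le D^2\mu(x)\ell_m. \tag{A.9}$$
By Markov's inequality, each of these at most $4(D+1)$ conditions fails with probability at most $D^{-2}$ for large $D$. So $\mu(G_U)\ge1/2$. At $m=D$, condition (A.7) says that $\mu(x)\le D^4/n$. Therefore
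$$|G_U|\ge n/(2D^4). \tag{A.10}$$

**Step 3: The density along a typical path.**

*Claim (1): Let $x\in G_U$, and let $m$ lie in one of the first $i$ gaps or the first $i+1$ runs. Then $\log f_m\ge q_m-4\tau\rho^i$.*

Put $\zeta_m=q_m-\log f_m+\tau+m/D$. Condition (A.8) at $m=D$ gives $f_D\ge\sigma^{q-\tau}/D^2$, so $\zeta_D\le3\tau$. We have
$$\zeta_m-\zeta_{m+1}=\log(f_{m+1}/f_m)-\mathbf 1\{m\in U\}-1/D.$$
Because $f_{m+1}\le\sigma f_m$, this difference is at most $0$ on runs and at most $1$ on gaps.

Suppose that $m$ is in a gap and $g_m\ge\zeta_{m+1}$. Since $q_m=q_{m+1}$, it follows that $\lambda_mf_{m+1}\ge\sigma^\tau$. Then (A.6) gives
$$(1-f_m/f_{m+1})^2\le D^4\sigma^{-\tau}.$$
For large $D$ this implies $\log(f_{m+1}/f_m)\le1/D$, and so $\zeta_m\le\zeta_{m+1}$.

Now take a gap $[a,b)$ with $\zeta_b\le t$, where $t>0$. Call $m\in[a,b)$ a *rise* if $\zeta_m>\zeta_{m+1}$. We have just shown that $g_m<\zeta_{m+1}$ at every rise. There are two cases.

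Case (i): $s_+(b-m)<\zeta_{m+1}$. Since $\zeta_{m+1}\le t+b-m$, we get $1\le b-m<\theta_+t$. There are at most $\theta_+t$ such rises.

Case (ii): All other rises. These satisfy $s_-(m-a)<\zeta_{m+1}$. Consider the largest such $m$. Every larger rise falls under Case (i), so $\zeta_{m+1}\le(1+\theta_+)t$. Hence $m-a<\theta_-(1+\theta_+)t$. There are at most $\theta_-(1+\theta_+)t+1$ such rises.

Each rise adds at most $1$, so $\zeta_m\le\rho t+1$ throughout the gap and the following run. Iterating over the first $i$ gaps gives
$$\zeta_m\le\rho^i\Big(3\tau+\frac1{\rho-1}\Big)\le4\tau\rho^i.$$
This proves Claim (1).

**Step 4: Disjointness.**

*Claim (2): If $U\ne U'$, then $G_U\cap G_{U'}=\emptyset$.*

Compare the lengths of run $1$, gap $1$, run $2$, and so on, and let the first difference occur at run $i$ or gap $i$. The two lengths differ by at least $\Delta_i$. The interval that follows the shorter one also has length at least $\Delta_i$. So there is an $m_0$ such that $U$ and $U'$ agree on $[m_0,D)$, while one of them contains $[m_0-\Delta_i,m_0)$ and the other misses it.

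Put $m=m_0-\Delta_i$. Both sets have $q$ elements, so after exchanging them if necessary we have
$$q_m(U)=q_m(U')+\Delta_i.$$
For each of the two sets, $m$ lies in run $i$, gap $i$ or run $i+1$.

Suppose that $x\in G_U\cap G_{U'}$, and use primes for the quantities belonging to $U'$. Apply (A.9) and $\mu(x)\le D^4/n$ for $U$, and then (A.8) for $U'$. This gives
$$\mu_m\le D^6\ell_m/n\le D^8\sigma^\tau\mu'_m.$$
Hence $f_m\le D^8\sigma^\tau f'_m$. By (A.7) for $U'$,
$$\log f_m\le q_m(U')+\tau+12\log D\le q_m(U')+2\tau.$$
Claim (1) for $U$ now yields $\Delta_i\le4\tau\rho^i+2\tau$. This contradicts $\Delta_i\ge8\tau\rho^i$ and proves Claim (2).

The sets $G_U$ are thus disjoint subsets of $L_0$. Combining (A.5) and (A.10), we conclude that
$$4\mathbb E|L|\ge|L_0|\ge\frac n{8D^4}\exp\{(1+o(1))(\ln D)^2/\ln\rho\}.$$
The factor $D^4$ is absorbed by the $o(1)$ term. □
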